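# On the Dimension Spanned by a Rubinov Subdifferential of Area Zero

Claude

*Autonomous unpublished manuscript*

**Abstract** For differences of sublinear (DS) functions in the plane, the Rubinov subdifferential at the origin equals the Mordukhovich symmetric subdifferential, and it can be a curve. We ask how many dimensions such a curve can span when the number of variables is arbitrary. The answer is three. If the Rubinov subdifferential of a difference of convex (DC) functions on $\mathbb R^n$ has two-dimensional Hausdorff measure zero, then it lies in an affine subspace of dimension at most three. The same holds for the symmetric subdifferential at the origin of every positively homogeneous Lipschitz function.

The bound is attained, whereas two-dimensional subdifferentials can span arbitrarily many dimensions. For piecewise linear DS functions we determine all possible dimensions of the Mordukhovich subdifferential, the superdifferential and their common convex hull. The main tool is a Liouville theorem for positively homogeneous Lipschitz functions that are saddle on every affine plane.

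**2020 Mathematics Subject Classification.** Primary 49J52; Secondary 26B25, 52A30, 53C45

**Key words:** Rubinov subdifferential, Mordukhovich symmetric subdifferential, differences of convex sets, saddle surfaces, hyperbolic virtual polytopes

## 1 Introduction

Non-convex subdifferentials give sharper optimality conditions than Clarke's subdifferential because they can be much smaller than their convex hull. We study how much smaller they can be in dimension.

Baier, Farkhi and Roshchina [4, Theorem 3.14] proved that, for a DS function of two variables, the Mordukhovich symmetric subdifferential at the origin is the Rubinov subdifferential, that is, the visualization of the directed subdifferential [2, 3]. In [4, Example 4.1] with $r=1.25$, the positive and negative parts are empty and only a curve remains. The same paper notes that further parts of low dimension appear when there are more variables. This leads to our question: *if the whole Rubinov subdifferential is a curve, how many dimensions can it span?*

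We show that it spans at most three (Theorems 3.8 and 3.9). The same conclusion holds for any set of area zero in place of a curve, and no smoothness or polyhedrality is assumed. The six edges of a tetrahedron show that three dimensions occur. On the other hand, there are piecewise linear functions with a two-dimensional Mordukhovich subdifferential, a one-dimensional superdifferential, and a Clarke subdifferential of arbitrarily large dimension. Theorem 3.10 lists all triples of dimensions that occur for piecewise linear DS functions.

A subdifferential of area zero forces the graph to be a saddle surface over every affine plane. We prove in Theorem 3.7 that a positively homogeneous Lipschitz function with this property is the sum of a linear function and a function of at most three linear forms.

The closest earlier work concerns three variables and a uniqueness problem of A. D. Alexandrov. Positively homogeneous $W^{2,2}_{\rm loc}$ solutions of uniformly elliptic equations $\sum a_{ij}f_{ij}=0$ in $\mathbb R^3$ are linear [9]. Nonlinear homogeneous saddle functions on $\mathbb R^3$ nevertheless exist, as shown by Martinez-Maure [10] and Panina [12]. The piecewise linear ones are the support functions of hyperbolic virtual polytopes [13]. Theorem 3.7 shows that more variables produce only cylinders over such examples.

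Gálvez and Mira [8, Theorem 1.4], developing an idea of Pogorelov, proved that the Hessian of a homogeneous saddle function in $C^2(\mathbb R^3\setminus\{0\})$ vanishes along four great semicircles. Our Proposition 3.3 gives linearity on a half-hyperplane for Lipschitz functions in every dimension. It starts, as they do, from an exposed point of the set of gradients and the associated level set. Their planar analysis of connected components is replaced by a convexity argument. A three-dimensional factor also appears in the work of Dajczer and Gromoll [7] on complete smooth hypersurfaces with Gauss map of rank two. Their method differentiates the nullity foliation and is unavailable for Lipschitz graphs.

Sect. 2 collects definitions and elementary facts. The theorems are proved in Sect. 3, and the examples showing their sharpness are in Sect. 4. We close with an open question.

## 2 Preliminaries

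For nonempty convex compact sets $A,B\subset\mathbb R^n$ we use the *support function*, the *supporting face*, the *geometric difference* and the *pointwise negative*:
$$\delta^*(l,A)=\max_{a\in A}\langle l,a\rangle,\qquad Y(l,A)=\{a\in A\mid\langle l,a\rangle=\delta^*(l,A)\},$$
$$A\overset{*}{-}B=\{x\mid x+B\subset A\},\qquad \ominus A=\{-a\mid a\in A\}.$$
The face $Y(l,A)$ is a singleton for almost every $l$. By *area* we mean the two-dimensional Hausdorff measure $\mathcal H^2$.

Let $\mathcal L_n$ be the space of positively homogeneous Lipschitz functions on $\mathbb R^n$. It contains all DS functions. The letter $L$ always denotes a Lipschitz constant. We write $\partial_Ff$ and $\partial_F^+f$ for the Fréchet subdifferential and superdifferential. Their outer limits are the Mordukhovich subdifferential $\partial_Mf$ and superdifferential $\partial_M^+f$, and $\partial_M^0f=\partial_Mf\cup\partial_M^+f$ is the *symmetric subdifferential* [11]. Put
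$$\Gamma(f)=\bigcup_{x\in\mathbb R^n}\partial_Ff(x),\qquad \Gamma^+(f)=\bigcup_{x\in\mathbb R^n}\partial_F^+f(x).$$
For $f\in\mathcal L_n$, homogeneity gives
$$\partial_Mf(0)=\operatorname{cl}\Gamma(f),\qquad \partial_M^+f(0)=\operatorname{cl}\Gamma^+(f),\tag{1}$$
as well as Euler's identity
$$\langle\xi,x\rangle=f(x)\qquad\big(\xi\in\partial_Ff(x)\cup\partial_F^+f(x)\big).\tag{2}$$

The Clarke subdifferential of $f\in\mathcal L_n$ at $0$ is denoted by $K(f)$. It is the closed convex hull of all gradients of $f$, and
$$f(x+l)-f(x)\le\delta^*(l,K(f))\qquad(x,l\in\mathbb R^n).\tag{3}$$
Both sets in (1) therefore have convex hull $K(f)$. Moreover, $\dim K(f)\le k$ if and only if $f$ is the sum of a linear function and a function of $k$ linear forms. After subtracting a linear function and restricting to a subspace, we may thus assume that $K(f)$ has interior points.

Let $f=g-h$ with $g,h:\mathbb R^n\to\mathbb R$ convex and $n\ge2$. For an orthonormal system $l_1,\dots,l_k$ put
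$$A_0=\partial g(x),\quad B_0=\partial h(x),\quad A_i=Y(l_i,A_{i-1}),\quad B_i=Y(l_i,B_{i-1}).$$
Writing out the recursive definition in [2, 3], the *Rubinov subdifferential* is
$$\partial_Rf(x)=\bigcup_{k=0}^{n-1}\ \bigcup_{l_1,\dots,l_k}\Big((A_k\overset{*}{-}B_k)\cup\ominus(B_k\overset{*}{-}A_k)\Big).\tag{4}$$
We need only the following direct consequence of this definition.

**Lemma 2.1.** *With $\varphi=f'(x;\cdot)\in\mathcal L_n$ we have*
$$\Gamma(\varphi)\cup\Gamma^+(\varphi)\subset\partial_Rf(x)\subset K(\varphi).$$
*If $A_0$ and $B_0$ are polytopes, the first inclusion is an equality, and $\Gamma(\varphi)$, $\Gamma^+(\varphi)$ are finite unions of polytopes.*

*Proof.* By [4, Lemmas 3.2 and 3.3], $\partial_F\varphi(l)=Y(l,A_0)\overset{*}{-}Y(l,B_0)$. The same formula applies to $-\varphi$. Hence the terms with $k\le1$ in (4) make up $\Gamma(\varphi)\cup\Gamma^+(\varphi)$.

In general, the two sets in (4) are $\partial_F\varphi_k(0)$ and $\partial_F^+\varphi_k(0)$, where $\varphi_0=\varphi$ and $\varphi_i=\varphi_{i-1}'(l_i;\cdot)$. Inequality (3) for $\varphi$ is inherited by directional derivatives, which gives the second inclusion. For polytopes there are only finitely many pairs $(A_k,B_k)$. Each is the pair of faces in one direction $l_1+\varepsilon l_2+\dots+\varepsilon^{k-1}l_k$. $\square$

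We call a continuous function $F:\mathbb R^n\to\mathbb R$ *saddle* if there is no two-dimensional affine subspace $\Pi$ and no affine function $\lambda$ such that $(F-\lambda)|_\Pi$ has a strict local extremum. For $C^2$ functions this means that the Hessian has at most one positive and at most one negative eigenvalue.

The saddle property is preserved by scalar multiplication and by adding affine functions. It is also preserved by affine substitutions of the variable: on a plane where the substitution is not injective, the composed function is constant along parallel lines. The following two facts are standard.

**Lemma 2.2.**

*(i) If $F$ is saddle and $\Delta$ is a two-dimensional convex compact set, then $\max_\Delta F$ is attained on the relative boundary of $\Delta$.*

*(ii) Let $D$ be continuous on an open convex set. Suppose that near each point $y_0$ there is a convex minorant of $D$ which equals $D$ at $y_0$. Then $D$ is convex. In particular, a continuous function $D\ge0$ which is locally convex on $\{D>0\}$ is convex.*

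*Proof.* (i) Otherwise, for all small $\xi$, every maximizer of $F+\langle\xi,\cdot\rangle$ on $\Delta$ is a relative interior point. The maximal value is convex in $\xi$, and wherever it is differentiable the maximizer is unique. This gives a strict local maximum.

(ii) Otherwise, for some segment and some affine $\lambda$, the maximum of $D-\lambda$ on the segment is attained only at inner points. Consider the last maximizer. There the minorant minus $\lambda$ has a local maximum, so it is locally constant along the segment. Hence $D-\lambda$ has further maximizers beyond the last one, a contradiction. $\square$

## 3 Subdifferentials of Area Zero in $\mathbb R^n$

We begin with the link between the size of the subdifferentials and the saddle property.

**Lemma 3.1.** *If $f\in\mathcal L_n$ is not saddle, then the orthogonal projection of $\Gamma(f)$ or of $\Gamma^+(f)$ onto some two-dimensional subspace has interior points.*

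*Proof.* Replacing $f$ by $-f$ if necessary, we find $x_0$, a two-dimensional subspace $P$ and $\xi_0\in P$ such that $y\mapsto f(x_0+y)-\langle\xi_0,y\rangle$ has a strict local minimum on $P$ at $0$. There are $r,\gamma>0$ such that, for all $\xi\in P$ near $\xi_0$,
$$f(x_0+y)-\langle\xi,y\rangle\ge f(x_0)+\gamma\qquad(y\in P,\ \|y\|=r).$$
Take $c>L^2/(4\gamma)$ and minimize
$$f(x_0+y+z)-\langle\xi,y\rangle+c\|z\|^2$$
over $y\in P$ with $\|y\|\le r$ and $z\in P^\perp$. For $\|y\|=r$ this expression is at least $f(x_0)+\gamma-L^2/(4c)>f(x_0)$. So a minimizer satisfies $\|y\|<r$, and $\xi-2cz\in\partial_Ff(x_0+y+z)$. This subgradient projects onto $\xi$. $\square$

The next lemma is our main tool. It says that the height of a ridge of a saddle function is convex, and so is the rise from a valley to a ridge.

**Lemma 3.2.** *Let $\varphi,\psi$ be saddle functions on $\mathbb R^m\times\mathbb R$.*

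*(i) For numbers $\alpha<\beta$, the function $M(y)=\max_{\alpha\le t\le\beta}\varphi(y,t)$ is locally convex on the open set where $M(y)>\max\{\varphi(y,\alpha),\varphi(y,\beta)\}$.*

*(ii) Let $\alpha<\beta$ be continuous functions on an open convex set $U$, and put*
$$D(y)=\max\{\varphi(y,t)-\psi(y,s)\mid\alpha(y)\le s\le t\le\beta(y)\}.$$
*If, for every $y\in U$, all maximizers satisfy $\alpha(y)<s<t<\beta(y)$, then $D$ is convex on $U$.*

*Proof.* (i) Otherwise the set contains a segment $I$ on which, for some affine $\lambda$, the maximum of $M-\lambda$ exceeds both end values. Then $\varphi(y,t)-\lambda(y)$ violates Lemma 2.2(i) on the rectangle $I\times[\alpha,\beta]$.

(ii) The function $D$ is continuous. Fix $y_0\in U$ and a maximizer $(s_0,t_0)$, and omit the argument $y_0$ for the moment. On $[s_0,t_0]$ we have $\varphi\le\varphi(t_0)$ and $\psi\ge\psi(s_0)$. The two sets where equality holds are closed and nonempty. They are disjoint, since a common point $r$ would give a maximizer $(r,r)$. By connectedness there is $r\in(s_0,t_0)$ with
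$$\varphi(r)<\varphi(t_0),\qquad \psi(r)>\psi(s_0).$$
Neither $(s_0,\beta)$ nor $(\alpha,t_0)$ is a maximizer. So we can choose $\alpha_0\in(\alpha,s_0)$ and $\beta_0\in(t_0,\beta)$ with $\psi(\alpha_0)>\psi(s_0)$ and $\varphi(\beta_0)<\varphi(t_0)$. By (i), the function
$$y\mapsto\max_{r\le t\le\beta_0}\varphi(y,t)+\max_{\alpha_0\le s\le r}\big(-\psi(y,s)\big)$$
is convex near $y_0$. It is a minorant of $D$ near $y_0$ and equals $D$ at $y_0$. Lemma 2.2(ii) applies. $\square$

We now produce a large set on which a homogeneous saddle function is linear. A *half-hyperplane* is a closed half of a linear hyperplane, bounded by a linear subspace of codimension two. Condition (5) below is a nonsmooth form of the definition of a Pogorelov point in [8].

**Proposition 3.3.** *Let $f\in\mathcal L_n$ be saddle, $n\ge2$. Suppose that a unit vector $u$ satisfies*
$$Y(u,K(f))=\{v\},\qquad \max\{f(u),-f(-u)\}<\delta^*(u,K(f)).\tag{5}$$
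*Then $f=\langle v,\cdot\rangle$ on a half-hyperplane.*

*Proof.* Subtract $\langle v,\cdot\rangle$, so that $v=0$. Use orthonormal coordinates $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$ with $u=(0,1)$. By (3) and (5), $f$ is nonincreasing in $t$, and $f(0,1)<0<f(0,-1)$. Since $|f(y,t)-f(0,t)|\le L\|y\|$, the zero set of $f(y,\cdot)$ is a nonempty compact interval $[a(y),b(y)]$. The functions $a,b$ are positively homogeneous and locally bounded. As the zero set of $f$ is closed, $a$ is lower and $b$ is upper semicontinuous.

We will find a half-space on which $a$ is concave and $b$ is convex.

*Step 1: Slow decrease occurs only near the zero set.* Let $\delta>0$. By (5) and compactness there is $\theta(\delta)>0$ such that $\langle\xi,u\rangle\le-\theta(\delta)$ for all $\xi\in K(f)$ with $\|\xi\|\ge\delta$. By (2), this applies to every gradient of $f$ at a point of the open set
$$W_\delta=\{x\mid |f(x)|>\delta\|x\|\}.$$
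By Fubini's theorem and continuity, $f(y,t)+\theta(\delta)t$ is nonincreasing along every vertical segment contained in $W_\delta$.

For $\varepsilon>0$ put
$$G_\varepsilon(y,s,t)=f(y,t)-f(y,s)+\varepsilon(t-s).$$
Call $(s,t)$ an *$\varepsilon$-pair over $y$* if $s<t$ and $G_\varepsilon(y,s,t)>0$. There are $C,\delta_0>0$ with $\{|t|>C\|y\|\}\subset W_{\delta_0}$. From now on let $\varepsilon\le\theta(\delta_0)/2$.

For an $\varepsilon$-pair, let $\ell_1$ and $\ell_2$ be the lengths of the parts of $[s,t]$ outside and inside $[-C\|y\|,C\|y\|]$. Then
$$0<G_\varepsilon(y,s,t)\le-\theta(\delta_0)\ell_1+\varepsilon(\ell_1+\ell_2),$$
so $\ell_1<\ell_2$. Consequently,
$$|s|,|t|\le3C\|y\|.\tag{6}$$

Now let $\varepsilon_k\downarrow0$ and $y_k\to y$, and let $(s_k,t_k)$ be an $\varepsilon_k$-pair over $y_k$. We claim that
$$\text{all cluster points of }(s_k)\text{ and }(t_k)\text{ lie in }[a(y),b(y)].\tag{7}$$
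By (6) we may assume $(s_k,t_k)\to(s,t)$. Since
$$0\le f(y_k,s_k)-f(y_k,t_k)<\varepsilon_k(t_k-s_k),$$
the function $f$ is constant on $\{y\}\times[s,t]$. If the constant were nonzero, this compact set would lie in some $W_\delta$. So would $\{y_k\}\times[s_k,t_k]$ for large $k$, which is impossible once $\varepsilon_k<\theta(\delta)$. This proves (7).

*Step 2: The largest rise is sublinear.* Define
$$D_\varepsilon(y)=\max_{s\le t}G_\varepsilon(y,s,t)\ge0.$$
By (6), the maximum may be restricted to $|s|,|t|\le3C\|y\|+1$. So $D_\varepsilon$ is continuous, and it is positively homogeneous. Where $D_\varepsilon>0$, all maximizers are $\varepsilon$-pairs, and Lemma 3.2(ii) gives local convexity. By Lemma 2.2(ii), $D_\varepsilon$ is sublinear. It does not vanish identically, since otherwise $\langle\xi,u\rangle\le-\varepsilon$ would hold on $K(f)$, which contains $0$.

We have $D_\varepsilon\ge\varepsilon(b-a)$, and $D_\varepsilon(y)\le\varepsilon(t-s)$ for a maximizer $(s,t)$. Hence (7) shows that $D_\varepsilon/\varepsilon\to b-a$ pointwise. Thus $b-a$ is sublinear and, in particular, continuous. Together with the semicontinuity noted above, this shows that $a$ and $b$ are continuous.

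*Step 3: The case $a\not\equiv b$.* Put $\sigma=b-a$. Around a point with $\sigma>0$, choose a closed ball $B$ and numbers $r,\beta$ such that $a<r<b<\beta$ on $B$. The functions
$$M_\varepsilon(y)=\max_{r\le t\le\beta}\big(f(y,t)/\varepsilon+t\big)\ge b(y)$$
converge pointwise on $B$ to $b$. The expression in brackets equals $r$ at $t=r$. At $t=\beta$ it tends to $-\infty$ uniformly on $B$. By Lemma 3.2(i), $M_\varepsilon$ is convex in the interior of $B$ for small $\varepsilon$, and hence so is $b$. The same argument for $-f(y,-t)$ shows that $a$ is concave there.

*Step 4: The case $a\equiv b$.* Put $\mu_\varepsilon=\max_{\|y\|=1}D_\varepsilon(y)>0$. The sublinear functions $D_\varepsilon/\mu_\varepsilon$ are $1$-Lipschitz. Along a sequence $\varepsilon\downarrow0$ they converge locally uniformly to a nonzero sublinear function $\sigma\ge0$.

Fix a closed ball $B\subset\{\sigma>0\}$, a number $\kappa\in\mathbb R$, and $\eta>0$ with $2|\kappa|\eta<\min_B\sigma$. For all sufficiently small $\varepsilon$ in the sequence, $D_\varepsilon/\mu_\varepsilon>2|\kappa|\eta$ on $B$. Moreover, by (6), (7) and the continuity of $a$, every $\varepsilon$-pair over a point $y\in B$ then satisfies
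$$a(y)-\eta<s<t<a(y)+\eta.\tag{8}$$
Consider
$$\Phi_\varepsilon(y)=\max\Big\{\frac{G_\varepsilon(y,s,t)}{\mu_\varepsilon}+\kappa t\ \Big|\ a(y)-\eta\le s\le t\le a(y)+\eta\Big\}.$$
The maximizers for $D_\varepsilon(y)$ are admissible here, so
$$\big|\Phi_\varepsilon-D_\varepsilon/\mu_\varepsilon-\kappa a\big|\le|\kappa|\eta\quad\text{on }B.\tag{9}$$
At every maximizer for $\Phi_\varepsilon(y)$ we therefore have
$$G_\varepsilon(y,s,t)/\mu_\varepsilon\ge D_\varepsilon(y)/\mu_\varepsilon-2|\kappa|\eta>0.$$
Such a maximizer is an $\varepsilon$-pair and satisfies (8). By Lemma 3.2(ii), $\Phi_\varepsilon$ is convex in the interior of $B$.

Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$ in (9). We find that $\sigma+\kappa a$ is convex in the interior of $B$ *for every real $\kappa$*. Dividing by $|\kappa|$ and letting $\kappa\to\pm\infty$ shows that $a=b$ is affine there.

*Step 5: Separation.* In both cases, $\sigma\ge0$ is a nonzero sublinear function, and on $\{\sigma>0\}$ the function $a$ is locally concave and $b$ is locally convex. Choose a nonzero linear function $\lambda\le\sigma$. The sets
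$$\{(y,t)\mid\lambda(y)>0,\ t<a(y)\},\qquad\{(y,t)\mid\lambda(y)>0,\ t>b(y)\}$$
are disjoint open convex cones, so a linear hyperplane separates them. It is not vertical, because both cones project onto $\{\lambda>0\}$. Thus it is the graph of a linear function $\nu$ with $a\le\nu\le b$ on $\{\lambda\ge0\}$. It follows that $f(y,\nu(y))=0$ whenever $\lambda(y)\ge0$. $\square$

Condition (5) can always be met after the reduction described in Sect. 2.

**Lemma 3.4.** *Let $f\in\mathcal L_n$ be saddle, with $\dim K(f)=n\ge2$. Then $f$ is linear on a subspace of codimension two.*

*Proof.* Put $K=K(f)$ and $\check f(l)=-f(-l)$. By (3), $\max\{f,\check f\}\le\delta^*(\cdot,K)$. Suppose that equality holds everywhere. Then
$$\min\{f(l),\check f(l)\}=-\delta^*(-l,K)<\delta^*(l,K)\qquad(l\ne0),$$
so $f-\check f$ has constant sign on the connected unit sphere. Hence $f=\delta^*(\cdot,K)$ or $\check f=\delta^*(\cdot,K)$. For an interior point $\xi$ of $K$, the function $f-\langle\xi,\cdot\rangle$ then has a strict extremum at $0$, a contradiction.

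The strict inequality in (5) therefore holds on a nonempty open set of directions. Almost all of them have a singleton supporting face, and Proposition 3.3 applies. $\square$

In the next two lemmas, $f\in\mathcal L_n$ is saddle and vanishes on a subspace $E\ne\{0\}$. Then $|f(x)|\le L\operatorname{dist}(x,E)$. For $u\in E$ we can thus define the functions
$$M_u(x)=\sup_{t\in\mathbb R}f(x+tu),\qquad m_u(x)=\inf_{t\in\mathbb R}f(x+tu),\qquad O_u=M_u-m_u,$$
$$M(x)=\sup_{e\in E}f(x+e),\qquad m(x)=\inf_{e\in E}f(x+e),\qquad O=M-m.$$
All of them belong to $\mathcal L_n$. We first show that a line in $x+E$ sees either none or all of the oscillation of $f$ on $x+E$.

**Lemma 3.5.** *The functions $O_u$ and $O$ are sublinear and invariant under translations by $E$, and $O_u(x)\in\{0,O(x)\}$ for all $x$. On $\{O>0\}$, $M$ is locally convex and $m$ is locally concave.*

*Proof.* Let $O_u(x_0)>0$. We claim that $M_u$ is convex near $x_0$. After a translation along $u$ we may assume $f(x_0)<M_u(x_0)$. Then there is an open ball $B$ around $x_0$ on which, for all small $c>0$,
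$$M^c(x):=\max_{t\in\mathbb R}\big(f(x+tu)-c|t|\big)>f(x).$$
For $x_1\in B$ the maximum is thus attained at some $t\ne0$, say $t>0$. Apply Lemma 3.2(i) to $(x,t)\mapsto f(x+tu)-ct$ on an interval $[0,\beta]$ with $\beta$ large. This gives a convex minorant of $M^c$ near $x_1$ which equals $M^c$ at $x_1$. By Lemma 2.2(ii), $M^c$ is convex on $B$. Letting $c\downarrow0$ proves the claim. In the same way, $m_u$ is locally concave on $\{O_u>0\}$.

By Lemma 2.2(ii), $O_u$ is convex. It is bounded on each $x+E$, hence constant there. If this constant is positive, then $M_u$ and $-m_u$ are bounded convex functions on $x+E$, so they are constant as well. Thus $M_u=M$ and $m_u=m$ on the open set $\{O_u>0\}$.

Finally, if $O(x)>0$, then $f$ is nonconstant on some line in $x+E$, and $O_u(x)>0$ for its direction $u$. Hence $O=\sup_uO_u$, and the remaining assertions follow. $\square$

By Lemma 3.5, the set $E_x=\{u\in E\mid O_u(x)=0\}$ is the subspace of directions in which $f|_{x+E}$ is translation invariant. The next lemma is a case of Bernstein's theorem on entire saddle graphs [5], which Adel'son-Vel'skii [1] extended to continuous functions. We include a short proof based on Proposition 3.3.

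**Lemma 3.6.** *For every $x$, the subspace $E_x$ has codimension at most one in $E$.*

*Proof.* It suffices to find, for every two-dimensional subspace $P\subset E$, a line in $x+P$ on which $f$ is constant. Its direction then belongs to $E_x\cap P$. We may assume that $f$ is nonconstant on $x+P$. On $P\times\mathbb R\cong\mathbb R^3$ define
$$F(e,z)=\begin{cases}f(e+zx),&z\ge0,\\-f(-e-zx),&z\le0.\end{cases}$$
Then $F\in\mathcal L_3$ is odd and vanishes on $\{z=0\}$.

The function $F$ is saddle. At points with $z\ne0$ the condition is inherited from $f$. A plane through a point with $z=0$ contains a line through that point on which $F$ vanishes, and this excludes a strict extremum of $F-\lambda$.

By (3) there is a unit vector $u_0\in\{z=0\}$ with $\delta^*(u_0,K(F))>0=F(\pm u_0)$. We can therefore choose $u$ satisfying (5) for $F$, so close to $u_0$ that
$$\langle v,u_0\rangle\ge\delta^*(u,K(F))-L\|u-u_0\|>0.$$
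By Proposition 3.3 and oddness, $F=\langle v,\cdot\rangle$ on a whole linear plane $H$. Since $F(u_0)=0$, we have $u_0\notin H$. Thus $H$ meets $\{z=1\}$ in a line. On this line $F$ is affine and bounded, hence constant. $\square$

We can now prove the Liouville theorem.

**Theorem 3.7.** *Every saddle function $f\in\mathcal L_n$ satisfies $\dim K(f)\le3$. That is, $f$ is the sum of a linear function and a function of at most three linear forms.*

*Proof.* Otherwise we may assume $\dim K(f)=n\ge4$. Let $E$ be a subspace of largest dimension on which $f$ is linear. By Lemma 3.4, $\dim E\ge n-2$. Subtract a linear function so that $f|_E=0$. We will find a nonzero vector in $\bigcap_xE_x$. Such a vector is orthogonal to $K(f)$, which is a contradiction.

On the closed convex cone $Z=\{O=0\}\supset E$ we have $E_x=E$. Outside $Z$, each quotient $O_u/O$ is continuous with values in $\{0,1\}$. Hence $E_x$ is constant on every component of $\mathbb R^n\setminus Z$. Since $Z/E$ is a closed convex cone in a space of dimension at most two, there is at most one such component unless $Z$ is a hyperplane.

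If there is at most one component, Lemma 3.6 gives
$$\dim\bigcap_xE_x\ge(n-2)-1\ge1.$$

Suppose that $Z$ is a hyperplane. The sublinear function $O$ vanishes on $Z$, so it is linear on each of the two half-spaces bounded by $Z$. On either open half-space, $M$ is convex and $M=m+O$ is concave. So $M$ is affine there. By continuity, $f=M$ is linear on $Z$. The choice of $E$ now forces $\dim E=n-1$. There are two components, and Lemma 3.6 gives
$$\dim\bigcap_xE_x\ge(n-1)-2\ge1.\qquad\square$$

In particular, for $n\ge4$, a saddle function $f\in\mathcal L_n$ which is differentiable outside the origin is linear. Indeed, up to a linear function it is invariant along a line, so it is also differentiable at $0$. For $n=3$ this fails by [10].

Our question is answered by the next two theorems.

**Theorem 3.8.** *Let $f:\mathbb R^n\to\mathbb R$ be positively homogeneous and Lipschitz. If $\partial_M^0f(0)$ has area zero, then it lies in an affine subspace of dimension at most three.*

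*More precisely, if its affine hull has dimension at least four, then $\partial_Mf(0)$ or $\partial_M^+f(0)$ has a two-dimensional orthogonal projection with interior points.*

*Proof.* If $\dim K(f)\ge4$, then $f$ is not saddle by Theorem 3.7. Lemma 3.1 and (1) give the second assertion. The first follows because orthogonal projections do not increase $\mathcal H^2$. $\square$

For the Rubinov subdifferential, homogeneity of the function is not needed.

**Theorem 3.9.** *Let $f=g-h$ with $g,h:\mathbb R^n\to\mathbb R$ convex, and let $x\in\mathbb R^n$. If $\partial_Rf(x)$ has area zero, then it lies in an affine subspace of dimension at most three. Moreover, $f'(x;\cdot)$ is then the sum of a linear function and a function of at most three linear forms.*

*Proof.* We may assume $n\ge4$. By Lemmas 2.1 and 3.1, $\varphi=f'(x;\cdot)$ is saddle. Theorem 3.7 gives $\dim K(\varphi)\le3$, and $\partial_Rf(x)\subset K(\varphi)$ by Lemma 2.1. $\square$

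Finally, let $f\in\mathcal L_n$ be piecewise linear, that is, a difference of support functions of two polytopes. By Lemma 2.1, $\partial_Mf(0)=\Gamma(f)$ and $\partial_M^+f(0)=\Gamma^+(f)$ are finite unions of polytopes, and together they form $\partial_Rf(0)$. We call
$$(p,q,d)=\big(\dim\partial_Mf(0),\ \dim\partial_M^+f(0),\ \dim K(f)\big)$$
the *type* of $f$. Here the dimension of a finite union of polytopes is the largest dimension of its members. Passing to $-f$ exchanges $p$ and $q$, so we may assume $q\le p$.

**Theorem 3.10.** *Let $0\le q\le p\le d$ be integers. A piecewise linear DS function of type $(p,q,d)$ exists if and only if one of the following holds:*

*(a) $q=0$ and $p=d$;*

*(b) $p=q=1$ and $d\in\{2,3\}$;*

*(c) $p\ge2$ and $1\le q<d$.*

*Proof. Necessity.* If $q=0$, then $f$ is convex across every common facet of two linear pieces. So $f$ is convex and $p=d$.

Let $q\ge1$, and assume $n=d$. By (2), Fréchet subdifferentials and superdifferentials at points $x\ne0$ have dimension less than $d$. So $p=q=d$ would make both $\partial_Ff(0)$ and $\partial_F^+f(0)$ nonempty, and $f$ would be linear. Hence $q<d$. If $p=q=1$, Theorem 3.8 gives $d\le3$.

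*Sufficiency.* For a sum $f_1(x_1)+f_2(x_2)$ in separate variables, each of the sets $\Gamma$, $\Gamma^+$, $K$ is the product of the corresponding sets for $f_1$ and $f_2$. So types add. The functions $|t|$ and $-|t|$ have types $(1,0,1)$ and $(0,1,1)$. This gives (a) and the type $(1,1,2)$. Example 4.1 has type $(1,1,3)$.

For (c), start from a function in Example 4.2 or 4.3 and add terms $\pm|t|$ in new variables as follows.

| Range of $d$ | Initial type | Convex terms added | Concave terms added |
|---|---|---|---|
| $d=p$ | $(q+1,q,q+1)$ | $p-q-1$ | $0$ |
| $p<d\le p+q$ | $(k,k,k+1)$ with $k=p+q+1-d$ | $d-q-1$ | $d-p-1$ |
| $d>p+q$ | $(2,1,d-p-q+3)$ | $p-2$ | $q-1$ |

In each case the resulting type is $(p,q,d)$. $\square$

## 4 Examples

We repeatedly use that a Fréchet supergradient of a maximum is a Fréchet supergradient of every active member. The analogous rule holds for subgradients of a minimum.

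The first example shows that the bound three is attained. It is the support function of the hyperbolic tetrahedron, cf. [13, Example 2.3].

**Example 4.1.** On $\mathbb R^3$ let
$$f(x)=\max\{x_3-|x_1|,\ -x_3-|x_2|\}.$$
Its gradients $(\pm1,0,1)$ and $(0,\pm1,-1)$ are the vertices of a tetrahedron. Every Fréchet supergradient lies on one of the opposite edges $\operatorname{co}\{(\pm1,0,1)\}$ and $\operatorname{co}\{(0,\pm1,-1)\}$. These edges are the superdifferentials at $(0,0,\pm1)$.

By distributivity, $f$ is also the minimum of the support functions of the other four edges. So every Fréchet subgradient lies on one of those edges, and they are the subdifferentials at $(\pm1,\pm1,0)$. Thus $\partial_Rf(0)=\partial_M^0f(0)$ is the union of all six edges, and the type is $(1,1,3)$.

In the second example the subdifferential gains one dimension, and the bound disappears. The construction imitates the address functions of Boolean complexity theory (see [6]): a planar variable selects which of many other variables is read.

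**Example 4.2.** Let $C\subset\mathbb R^2$ be a convex polygon with at least $N\ge1$ edges, and let $h=\delta^*(\cdot,C)$. Choose points $w_1,\dots,w_N\notin C$ close to the midpoints of $N$ different edges. As $w_j$ approaches its midpoint, the cone
$$C_j=\{y\mid\langle w_j,y\rangle\ge h(y)\}$$
shrinks to the outer normal ray of that edge. So we can arrange that any two of these cones meet only at $0$. For $(y,z)\in\mathbb R^2\times\mathbb R^N$ put
$$f(y,z)=\max\Big\{h(y),\ \max_{1\le j\le N}\min\{z_j,\langle w_j,y\rangle\}\Big\}.$$

Since $f(0,z)=0$, we have $\partial_Ff(0,z)\subset\mathbb R^2\times\{0\}$, and this subdifferential contains $C\times\{0\}$. Near a point with $y\ne0$, the function depends only on $y$ and at most one $z_j$. By (2), its Fréchet subdifferential there has dimension at most two. Hence $p=2$.

The function $f$ is a maximum of linear functions and of minima of two linear functions, so $q\le1$. Equality is attained where $z_j=\langle w_j,y\rangle>h(y)$. Finally, $f=z_j$ on the nonempty open set where $h(y)<z_j<\langle w_j,y\rangle$, so $K(f)$ has full dimension. The type is $(2,1,N+2)$.

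The remaining types needed in Theorem 3.10 come from two simple functions.

**Example 4.3.** For $(t,x)\in\mathbb R\times\mathbb R^k$, $k\ge1$, let
$$f_1(t,x)=\max\{0,t-\|x\|_1\}-\max\{0,-t-\|x\|_1\},$$
$$f_2(t,x)=\max\{\|(t,x)\|_\infty,\ 2t-\|x\|_1\}.$$
The sets $\partial_F^+f_1(1,0)$, $\partial_Ff_1(-1,0)$ and $\partial_F^+f_2(1,0)$ are $k$-dimensional cubes. By (2), a larger dimension is possible only at the origin.

The function $f_1$ is odd and nonlinear, so it has no Fréchet subgradient or supergradient at the origin. Its gradients are $0$ and $(1,\pm1,\dots,\pm1)$. Hence it has type $(k,k,k+1)$. The function $f_2$ dominates a norm, so $\partial_Ff_2(0)$ has interior points and $\partial_F^+f_2(0)$ is empty. Hence it has type $(k+1,k,k+1)$.

Homogeneity cannot be dropped from Theorem 3.8, even for DC functions. To see this, we place cusps like the one in [4, Example 4.3] in different directions.

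**Example 4.4.** Let $n\ge2$, read indices modulo $n$, and consider the DC function
$$f(x)=\sum_{i=1}^n\max\{0,\min\{x_{i+1},\rho_i(x)\}\},\qquad\rho_i(x)=\Big(\max\Big\{0,\ x_i-2\sum_{k\ne i}|x_k|\Big\}\Big)^2.$$
The supports of the $\rho_i$ meet pairwise only at $0$. So near any $x\ne0$ at most one summand is nonzero. The Clarke subgradients of the $i$-th summand lie within $O(\|x\|)$ of the segment $\operatorname{co}\{0,e^{i+1}\}$. Near $\tau e^i$ with $\tau>0$ we have $f=\max\{0,x_{i+1}\}$. Also $f(x)=O(\|x\|^2)$. Therefore
$$\partial_M^0f(0)=\bigcup_{i=1}^n\operatorname{co}\{0,e^i\}.$$
This set has area zero and spans $\mathbb R^n$. In contrast, $\partial_Rf(0)=\{0\}$ by Lemma 2.1.

## 5 Conclusions

A Rubinov subdifferential of area zero always comes from a directional derivative that depends, up to a linear term, on at most three variables. With four or more essential variables, a part of positive area is unavoidable. Theorem 3.10 shows that, for non-convex and non-concave piecewise linear functions, no further bound on $d$ follows from $p$ and $q$ alone.

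One may ask whether a bound returns under an additional condition. As in Example 4.1, the function $\max_{i\le p+1}\min_{j\le q+1}x_{ij}$ has type $(p,q,pq+p+q)$. Does $d\le pq+p+q$ hold whenever the difference of polytopes defining $f$ has nonzero $d$-dimensional volume, with volume extended to differences by multilinearity of mixed volumes? Theorem 3.10 confirms this for $\min\{p,q\}=0$ and for $p=q=1$. We leave the other cases open.

## References

1. Adel'son-Vel'skii, G.M.: Generalization of a geometric theorem of S. N. Bernstein. *Dokl. Akad. Nauk SSSR* **49** (1945)
2. Baier, R., Farkhi, E.: Differences of convex compact sets in the space of directed sets, Part II: Visualization of directed sets. *Set-Valued Anal.* **9**(3), 247–272 (2001)
3. Baier, R., Farkhi, E.: The directed subdifferential of DC functions. In: *Nonlinear Analysis and Optimization II: Optimization*, Contemp. Math., pp. 27–43. AMS (2010)
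4. Baier, R., Farkhi, E., Roshchina, V.: On computing the Mordukhovich subdifferential using directed sets in two dimensions. In: *Variational Analysis and Generalized Differentiation in Optimization and Control*, pp. 59–93. Springer, New York (2010)
5. Bernstein, S.: Über ein geometrisches Theorem und seine Anwendung auf die partiellen Differentialgleichungen vom elliptischen Typus. *Math. Z.* **26**, 551–558 (1927)
6. Buhrman, H., de Wolf, R.: Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* **288**, 21–43 (2002)
7. Dajczer, M., Gromoll, D.: Rigidity of complete Euclidean hypersurfaces. *J. Differential Geom.* **31**, 401–416 (1990)
8. Gálvez, J.A., Mira, P.: Linearity of homogeneous solutions to degenerate elliptic equations in dimension three. *J. Eur. Math. Soc.* **28**, 2449–2472 (2026)
9. Han, Q., Nadirashvili, N., Yuan, Y.: Linearity of homogeneous order-one solutions to elliptic equations in dimension three. *Comm. Pure Appl. Math.* **56**, 425–432 (2003)
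10. Martinez-Maure, Y.: Contre-exemple à une caractérisation conjecturée de la sphère. *C. R. Acad. Sci. Paris Sér. I Math.* **332**, 41–44 (2001)
11. Mordukhovich, B.S.: *Variational Analysis and Generalized Differentiation I: Basic Theory*. Springer, Berlin (2006)
12. Panina, G.: New counterexamples to A. D. Alexandrov's hypothesis. *Adv. Geom.* **5**, 301–317 (2005)
13. Panina, G.: Planar pseudo-triangulations, spherical pseudo-tilings and hyperbolic virtual polytopes. arXiv:math/0607171 (2006)
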